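# Thompson Sampling is Not Asymptotically Optimal When It Commits Too Long

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Thompson sampling policy that Leike, Lattimore, Orseau, and Hutter proposed for countable classes of general environments. We show that both of its published guarantees, convergence in mean and sublinear regret, fail in a class of two environments. We then determine exactly (1) which resampling schedules give convergence in mean, (2) which give weak asymptotic optimality, a question those authors left open, and (3) the worst-case average regret in recoverable environments. For finite classes and geometric discounting, the best schedule has worst-case cumulative value gap $m^{7/12+o(1)}$ after $m$ steps.

## 1 Introduction

In general reinforcement learning an agent knows only that its environment belongs to a given countable class. The environment need not be Markov, ergodic, or fully observable. A basic goal is *asymptotic optimality*: the gap between the agent's value and the optimal value should vanish.

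Deterministic agents cannot make this gap converge to zero in every class [LH11]. BayesExp achieves almost sure convergence of the Cesàro averages, called *weak* asymptotic optimality, under a growth condition on the horizon [Lat13]. Inq achieves almost sure convergence for bounded horizons [CCH19]. Both add a separate exploration mechanism to a Bayesian agent.

Leike, Lattimore, Orseau, and Hutter [LLOH16] consider a simpler agent that goes back to Thompson [Tho33] and Strens [Str00]. It draws an environment from the posterior and acts optimally for that draw until only a fraction $\varepsilon_t$ of the discount mass remains, where $\varepsilon_t\to0$. Their Theorem 4 states that the gap converges to zero in mean. Their Corollary 15 states that regret is sublinear in recoverable environments. They leave weak asymptotic optimality and convergence rates open. Later work uses their theorem to obtain convergence to Nash equilibrium [LTF16, WHLT25], and describes the agent as weakly asymptotically optimal [CCH19].

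We show that the theorem and the corollary are false as stated, and we find the best guarantees that can replace them. Our criteria for asymptotic optimality hold for every positive summable discount function. For geometric discounting the results are as follows.

| Schedule | Optimal in mean in every class | Weakly optimal in every class | Worst-case limiting average regret (recoverable environments) |
|---|---|---|---|
| $\varepsilon_t$ constant | yes | yes | $0$ |
| $\varepsilon_t\to0$ and $\varepsilon_t\ge t^{-1/2-o(1)}$ | no | yes | $0$ |
| $\varepsilon_t=t^{-a+o(1)}$ with $a>1/2$ | no | no | $1-\frac1{2a}$ |

For finite classes we also find the exact growth exponent of the cumulative value gap. Its minimum over all schedules is $7/12$, attained at $\varepsilon_t\approx t^{-1/12}$.

The cause of the failure is that the agent never starts a commitment with one optimal policy and finishes it with another. A false belief about such a combination can survive forever. Late in a commitment this belief is costly, but it matters so little at the start that a statistically undetectable perturbation can sustain it.

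Several ingredients are known. Square-summable perturbations are undetectable by Kakutani's theorem [Kak48], and untested false beliefs underlie self-confirming equilibrium [FL93]. Ortega and Braun [OB13] observed that experiments needing several consecutive draws of one environment are completed slowly. One of our lower bounds uses this idea. Charging loss to information is standard for Thompson sampling [RVR16]. Osband and Van Roy [OVR16] found a different error in an analysis of posterior sampling for MDPs, caused by data-dependent episode lengths. Our episode lengths are deterministic.

Notation is collected in Appendix A, and the longer technical proofs are in Appendix B.

## 2 Preliminaries

At step $t$ the agent takes an action $a_t$ and receives a percept that contains a reward $r_t\in[0,1]$. There are finitely many actions and percepts. We write $h_{<t}$ for the history before step $t$. A *policy* $\pi$ assigns an action distribution to each history. An *environment* $\nu$ assigns a percept distribution to each history and action. Together they induce a measure $\nu^\pi$ with expectation $\mathbb E^\pi_\nu$.

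Fix a summable discount function with $\gamma_t>0$, and put
$$\Gamma_t:=\sum_{i\ge t}\gamma_i,\qquad H_t(\varepsilon):=\min\{n:\Gamma_{t+n}\le\varepsilon\Gamma_t\},\qquad V^\pi_\nu(h_{<t}):=\frac1{\Gamma_t}\mathbb E^\pi_\nu\Big[\sum_{i\ge t}\gamma_ir_i\,\Big|\,h_{<t}\Big].$$
Discounting is *geometric* if $\gamma_t=\gamma^t$ with $\gamma\in(0,1)$. Let $V^*_\nu:=\sup_\pi V^\pi_\nu$. For each $\nu$ fix a policy $\pi^*_\nu$ that is optimal at every history. All our results hold for every way of breaking ties.

A *problem* consists of a countable class $\mathcal M$, a positive prior $w$ on $\mathcal M$, and a true environment $\mu\in\mathcal M$. Write $\nu(h)$ for the likelihood of the percepts in $h$ given its actions. The Bayesian mixture is $\xi(h):=\sum_\nu w(\nu)\nu(h)$, and the posterior is $w(\nu\mid h):=w(\nu)\nu(h)/\xi(h)$.

**Definition 1** (Asymptotic Optimality)**.** The *value gap* of a policy $\pi$ is $\Delta_t:=V^*_\mu(h_{<t})-V^\pi_\mu(h_{<t})$. The policy is *asymptotically optimal in mean* if $\mathbb E^\pi_\mu\Delta_t\to0$. It is *weakly asymptotically optimal* if $\frac1m\sum_{t\le m}\Delta_t\to0$ with $\mu^\pi$-probability one.

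## 3 Thompson Sampling is Not Asymptotically Optimal

A *schedule* is a nonincreasing sequence $\varepsilon_t\in(0,1)$. Unlike [LLOH16], we do not require $\varepsilon_t\to0$. Set $t_1:=1$ and $t_{k+1}:=t_k+H_{t_k}(\varepsilon_{t_k})$. The $k$-th *block* is $I_k:=[t_k,t_{k+1})$.

> **Algorithm 1** (Thompson sampling policy $\pi_T$ [LLOH16]). For $k=1,2,\dots$, draw $\rho$ from $w_k:=w(\,\cdot\mid h_{<t_k})$ and follow $\pi^*_\rho$ during $I_k$.

From now on $\Delta_t$ is the gap of $\pi_T$. We abbreviate $\mathbb E:=\mathbb E^{\pi_T}_\mu$ and $\mathbb E_\xi:=\mathbb E^{\pi_T}_\xi$. The $\sigma$-algebra generated by $h_{<t_k}$ is $\mathcal F_k$. For $t\in I_k$ put $k(t):=k$ and $\theta_t:=\Gamma_t/\Gamma_{t_k}$, and let $\lambda_k:=\Gamma_{t_{k+1}}/\Gamma_{t_k}$. The definition of $H_t$ gives
$$\lambda_k\le\varepsilon_{t_k}<\theta_t\qquad\text{for }t\in I_k.\tag1$$

**Definition 2** (Stale Steps)**.** Let $\ell^2$ denote the set of nonnegative square-summable sequences. For $\delta\in\ell^2$, the set of *stale steps* is $S(\delta):=\{t:\theta_t\le\delta_{k(t)}\}$. The *stale density* is
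$$\Lambda:=\sup_{\delta\in\ell^2}\ \limsup_{m\to\infty}\frac{|S(\delta)\cap[1,m]|}{m}.$$

The stale steps of a block form a final segment of that block. The number $\Lambda$ depends only on the discount function and the schedule.

### 3.1 Asymptotic Optimality in Mean

**Theorem 3** (Dichotomy for Convergence in Mean)**.** *If $\inf_t\theta_t>0$, then $\pi_T$ is asymptotically optimal in mean in every problem. If $\inf_t\theta_t=0$, then for every $\eta>0$ there is a problem with two environments in which $\limsup_t\mathbb E\Delta_t\ge1-\eta$.*

Suppose that $c:=\inf_t\Gamma_{t+1}/\Gamma_t$ is positive. This holds for geometric discounting, for $\gamma_t=t^{-2}$, and for $\gamma_t=e^{-\sqrt t}/\sqrt t$. The last step of $I_k$ then has $\theta_t\le\lambda_k/c$. So the second case applies to *every* schedule with $\varepsilon_t\to0$.

The negative half of Theorem 3 comes from the following construction.

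**Example 4** (A False Belief that is Never Tested)**.** Mark some blocks. For each marked block $I_k$, choose a step $s_k\in I_k$, a cost $g_k\in(0,1)$, and an end point $u_k\in\{t_{k+1},t_{k+2}\}$. We require that the intervals $[t_k,u_k)$ are disjoint and that
$$\theta_{s_k}\le\tfrac14\qquad\text{and}\qquad\sum_kb_k^2\le\tfrac1{64},\quad\text{where }b_k:=2g_k\theta_{s_k}.$$
Call $[s_k,t_{k+1})$ the *tail* of the block.

The class is $\{\mu,\rho\}$, the actions are $\alpha$ and $\beta$, and the percept is a reward in $\{0,1\}$. The table gives the probability of reward $1$.

| Step | $\mu$, action $\alpha$ | $\mu$, action $\beta$ | $\rho$, action $\alpha$ | $\rho$, action $\beta$ |
|---|---|---|---|---|
| $t_k$ | $\frac12+b_k$ | $\frac12$ | $\frac12-b_k$ | $\frac12$ |
| tail, if $a_{t_k}=\alpha$ | $1$ | $1-g_k$ | $1$ | $1-g_k$ |
| tail, if $a_{t_k}=\beta$ | $1$ | $1-g_k$ | $0$ | $1-g_k$ |

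At every other step of $[t_k,u_k)$, both environments repeat the previous reward. All remaining steps pay $0$.

In $\mu$, action $\alpha$ is strictly optimal at $t_k$ and in the tail. In $\rho$, choosing $\beta$ at $t_k$ gains $b_k(\Gamma_{t_k}-\Gamma_{s_k})\ge\frac32g_k\Gamma_{s_k}$ in discounted reward before the tail, and loses at most $g_k\Gamma_{s_k}$ afterwards. Hence $\pi^*_\rho$ plays $\beta$ at $t_k$, and then plays $\beta$ throughout the tail.

It follows that $\pi_T$ never plays $\alpha$ in a tail after playing $\beta$ at $t_k$. The likelihood ratio $\mu(h)/\rho(h)$ therefore changes only when $\alpha$ is played at some $t_k$. Under $\mu$ it is then multiplied by a factor with conditional mean $1+16b_k^2/(1-4b_k^2)\le1+32b_k^2$. Its expectation stays below $e^{1/2}<2$. By Jensen's inequality, each block draws $\rho$ with probability
$$\mathbb E\,w_k(\rho)\ge\omega:=\frac{w(\rho)}{w(\rho)+2w(\mu)}.$$
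The uniform prior gives $\omega=1/3$, and $\omega\to1$ as $w(\mu)\to0$.

Suppose $\rho$ is drawn in a marked block. The action at $t_k$ reveals this. From any tail step until $u_k$, the agent then earns $g_k$ less per step in expectation than the policy that always plays $\alpha$. That policy does at least as well at all later steps. Thus
$$\mathbb E\Delta_t\ge\omega\,g_k\,(1-\Gamma_{u_k}/\Gamma_t)\qquad\text{for }t\in[s_k,t_{k+1}).\tag2$$
∎

The positive half needs two lemmas. For $\rho\in\mathcal M$ let
$$G_k(\rho):=V^*_\mu(h_{<t_k})-V^{\pi^*_\rho}_\mu(h_{<t_k}),\qquad p_k(\rho):=\min\{w_k(\mu),w_k(\rho)\}.$$

**Lemma 5** (Information Bound)**.** *For each $\rho\in\mathcal M$ there are $\mathcal F_k$-measurable random variables $Y^j_k(\rho)\in[0,1]$, for $j,k\ge1$, such that*
$$G_k(\rho)\le12\sum_{j\ge1}\lambda_k\lambda_{k+1}\cdots\lambda_{k+j-2}\,Y^j_k(\rho),\tag3$$
*where the product is $1$ for $j=1$, and*
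$$\sum_k\mathbb E_\xi\big[\big(p_k(\rho)Y^j_k(\rho)\big)^r\big]<\infty\qquad\text{whenever }r\ge2\text{ and }r>j.\tag4$$

*Proof.* See Appendix B. ∎

**Lemma 6** (Only Stale Steps are Costly)**.** *Fix a problem and $\eta>0$.*

(i) *There is a $\delta\in\ell^2$ such that $\mathbb E\Delta_t\le\eta$ for all large $t\notin S(\delta)$.*

(ii) *Almost surely there is a $\delta\in\ell^2$, depending on the trajectory, such that $\mathbb E[\Delta_t\mid\mathcal F_{k(t)}]\le\eta$ for all large $t\notin S(\delta)$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.* If $\inf_t\theta_t>0$, then every $S(\delta)$ is finite, and Lemma 6(i) gives $\mathbb E\Delta_t\to0$.

Otherwise $\lambda_k\to0$ by (1). Choose infinitely many steps $s_k$ in distinct nonadjacent blocks with $\sum\theta_{s_k}^2\le1/256$. Apply Example 4 with $g_k=g$ and $u_k=t_{k+2}$. By (2), $\mathbb E\Delta_{s_k}\ge\omega g(1-\lambda_{k+1})$. Both $\omega$ and $g$ can be taken arbitrarily close to $1$. ∎

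**Remark 7** (The Gap in the Published Proof)**.** At a time $t$ inside a block, the proof of [LLOH16, Thm. 4] bounds $\nu^{\pi_T}(\,\cdot\mid h_{<t})$ from below by $\nu^{\pi^*_{\nu'}}(\,\cdot\mid h_{<t})$ times two posterior weights of $\nu'$. However, the actions in $h_{<t}$ carry information about the current draw. Take $\nu=\nu'=\mu$ in Example 4, and let $t$ be a tail step after $a_{t_k}=\beta$. The event $a_t=\alpha$ has conditional probability $0$, while the claimed lower bound is positive.

### 3.2 Weak Asymptotic Optimality

For $\eta\in(0,1)$, let $N_\eta(m)$ be the least number of blocks that together contain at least $\eta m$ of the steps $1,\dots,m$.

**Theorem 8** (Criterion for Weak Asymptotic Optimality)**.** *The policy $\pi_T$ is weakly asymptotically optimal in every problem if and only if both of the following hold.*

(a) *$\Lambda=0$.*

(b) *For every $\eta\in(0,1)$ there is a $q\in(0,1)$ with $\sum_nq^{N_\eta(2^n)}<\infty$.*

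Condition (b) prevents a few unlucky draws from dominating the average. It resembles classical conditions for strong laws of weighted averages [Hil51, Azu67].

*Proof. Sufficiency.* By (a) and Lemma 6(ii), the Cesàro averages of $\mathbb E[\Delta_t\mid\mathcal F_{k(t)}]$ tend to $0$ almost surely.

Fix $\eta$ and take $q$ from (b). Let $m=2^n$ and $N=N_\eta(m)$, so that $N\ge2$ for large $n$. Remove the $N-1$ blocks with the most steps in $[1,m]$. They contain fewer than $\eta m$ of these steps, so each other block contains at most $\eta m/(N-1)$. For the other blocks put
$$Z_k:=\frac{N-1}{\eta m}\sum_{t\in I_k,\ t\le m}\Delta_t\in[0,1],\qquad\bar Z_k:=\mathbb E[Z_k\mid\mathcal F_k].$$

Let $C:=1+\ln(1/q)$. The variable $Z_k$ is $\mathcal F_{k+1}$-measurable, and convexity gives $\mathbb E[e^{CZ_k}\mid\mathcal F_k]\le\exp(e^C\bar Z_k)$. Hence $\mathbb E\exp\sum_k(CZ_k-e^C\bar Z_k)\le1$. By Markov's inequality, the event
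$$\sum_kZ_k\ge N-1\quad\text{and}\quad\sum_k\bar Z_k\le e^{-C}(N-1)$$
has probability at most $q^{N-1}$.

By the Borel–Cantelli lemma, this event almost surely occurs for only finitely many $n$. Its second inequality almost surely holds for all large $n$. So eventually $\sum_kZ_k<N-1$, which gives $\sum_{t\le2^n}\Delta_t\le2\eta\,2^n$. The upper limit of all Cesàro averages is then at most $4\eta$. Let $\eta\to0$ along a sequence.

*Necessity of (a).* Suppose $S(\delta)$ has positive upper density. Then so does its restriction to the blocks of one parity. In Example 4, mark all sufficiently late blocks of that parity that meet $S(\delta)$. Use the tails $I_k\cap S(\delta)$, with $g_k=1/2$ and $u_k=t_{k+2}$. By (2), $\mathbb E\Delta_t\ge\omega(1-\varepsilon_1)/2$ on a set of positive upper density. By bounded convergence, the Cesàro averages cannot tend to $0$ almost surely.

*Necessity of (b).* This needs an infinite class, which is constructed in Appendix B. ∎

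The two conditions give two thresholds.

**Corollary 9** (Threshold for the Block Length)**.** *If $\Lambda=0$ and $|I_k|=O(t_k/\ln\ln t_k)$, then $\pi_T$ is weakly asymptotically optimal in every problem. If $|I_k|\ln\ln t_k/t_k\to\infty$, then this fails in some problem. In particular, it fails for every schedule when $\gamma_t=t^{-2}$.*

*Proof.* In the first case, $N_\eta(2^n)\ge c_\eta\ln n$ for some $c_\eta>0$ and all large $n$, which gives (b). In the second case only $o(\ln n)$ blocks meet $[2^{n-1},2^n]$. So $N_{1/2}(2^n)=o(\ln n)$, and the series in (b) diverges for every $q$. For $\gamma_t=t^{-2}$ we have $\Gamma_t\sim1/t$, and hence $\liminf_k|I_k|/t_k>0$. ∎

**Corollary 10** (Threshold for the Schedule)**.** *Let discounting be geometric and put*
$$a:=\limsup_{t\to\infty}\frac{\ln(1/\varepsilon_t)}{\ln t}\in[0,\infty].\tag5$$
*Then $\Lambda=0$ for $a\le\frac12$, and $\Lambda=1-\frac1{2a}$ for $a>\frac12$. The policy $\pi_T$ is weakly asymptotically optimal in every problem if and only if $a\le\frac12$.*

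*Proof.* Put $c:=\ln(1/\gamma)$. Then $\theta_t=\gamma^{t-t_k}$ on $I_k$, and the lengths $|I_k|=\lceil\ln(1/\varepsilon_{t_k})/c\rceil$ are nondecreasing.

For the upper bound let $a<b<\infty$ and $0<r<\frac12$. For large $m$, every block meeting $[1,m]$ has length at most $b\ln m/c$. Given $\delta\in\ell^2$, only $O(m^{2r})$ blocks have $\delta_k\ge m^{-r}$, and these contain $o(m)$ of the first $m$ steps. In the other blocks, a stale step has $t-t_k>r\ln m/c$. Hence $\Lambda\le\max\{0,1-r/b\}$.

For the lower bound let $\frac12<r<b<a$. Choose a rapidly increasing sequence of times $T$ with $\varepsilon_T\le T^{-b}$. For each such $T$, set $\delta_k:=T^{-r}$ on the first $T$ blocks that start at or after $T$. Set $\delta_k:=0$ elsewhere. Then $\sum_k\delta_k^2=\sum_TT^{1-2r}<\infty$.

Each of these $T$ blocks has length at least $b\ln T/c$, so at least a fraction $1-r/b-o(1)$ of it is stale. Since lengths are nondecreasing, the $T$ blocks fill a fraction $1-o(1)$ of the time up to their end. Hence $\Lambda\ge1-r/b$.

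Let $r\to\frac12$ and $b\to a$ in both bounds. The last claim follows from Theorem 8 and Corollary 9. ∎

## 4 Regret

### 4.1 Setup

We use the definitions and the assumption of [LLOH16]. The *regret* of $\pi_T$ is
$$R_m:=\sup_\pi\mathbb E^\pi_\mu\sum_{t\le m}r_t-\mathbb E\sum_{t\le m}r_t.$$
The environment $\mu$ is *recoverable* if
$$\sup_\pi\big|\mathbb E^{\pi^*_\mu}_\mu V^*_\mu(h_{<t})-\mathbb E^\pi_\mu V^*_\mu(h_{<t})\big|\to0\qquad\text{as }t\to\infty.$$

**Assumption 11** (Discount Function)**.** The sequence $\gamma_t$ is positive and nonincreasing, and $H_t(\varepsilon)=o(t)$ for each $\varepsilon>0$.

### 4.2 Linear Regret

**Theorem 12** (Worst-Case Average Regret)**.** *Under Assumption 11, the supremum of $\limsup_mR_m/m$ over all problems with recoverable $\mu$ equals $\Lambda$. Problems with two environments suffice to approach it.*

*Proof. Lower bound.* Given $\delta\in\ell^2$, mark in Example 4 all sufficiently late blocks that meet $S(\delta)$. Use the tails $I_k\cap S(\delta)$, with $g_k=g$ and $u_k=t_{k+1}$.

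The value $V^*_\mu(h_{<t})$ depends only on $t$, except that for $t_k<t<s_k$ it has an additional term $r_{t_k}(1-\Gamma_{s_k}/\Gamma_t)$. Every policy has $\mathbb E^\pi_\mu r_{t_k}\in[\frac12,\frac12+b_k]$, and $b_k\to0$. So $\mu$ is recoverable.

Comparing with the policy that always plays $\alpha$ gives $R_m\ge\omega g\,|S(\delta)\cap[1,m]|-O(1)$. Let $\omega,g\to1$ and take the supremum over $\delta$.

*Upper bound.* We localize the summation by parts in [LLOH16, Lem. 12]. Fix $\eta\in(0,\frac14)$ and take $\delta$ from Lemma 6(i). For a policy $\pi$ put
$$d_t:=\mathbb E^\pi_\mu r_t-\mathbb Er_t\in[-1,1],\qquad W_t:=\sum_{i\ge t}\gamma_i(d_i-2\eta).$$
Then
$$W_t/\Gamma_t\le\mathbb E^\pi_\mu V^*_\mu(h_{<t})-\mathbb EV^*_\mu(h_{<t})+\mathbb E\Delta_t-2\eta.$$
By recoverability there is a resampling time $t^*$, independent of $\pi$, such that $W_t\le0$ for all $t\ge t^*$ outside $S(\delta)$. We may also assume $\delta_{k(t)}<\eta$ for $t\ge t^*$.

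Call a step $t\ge t^*$ *bad* if $t\in S(\delta/\eta)$ and its block meets $S(\delta)$, and *good* otherwise. On an interval $[x,v]$ of good steps,
$$\sum_{t=x}^v(d_t-2\eta)=\frac{W_x}{\gamma_x}+\sum_{t=x+1}^vW_t\Big(\frac1{\gamma_t}-\frac1{\gamma_{t-1}}\Big)-\frac{W_{v+1}}{\gamma_v}\le-\frac{W_{v+1}}{\gamma_v}.\tag6$$

The first step of each block is good. So a maximal bad interval has the form $[v+1,u)$ with $v\in I_k$ and $u=t_{k+1}$. Here $\theta_v>\delta_k/\eta$ and $\lambda_k\le\delta_k$, which gives $\Gamma_u\le\eta(\gamma_v+\Gamma_{v+1})$. Consequently
$$\begin{aligned}-\frac{W_{v+1}}{\gamma_v}+\sum_{v<t<u}d_t&=\sum_{v<t<u}\Big(1-\frac{\gamma_t}{\gamma_v}\Big)d_t+\frac{2\eta\Gamma_{v+1}-\sum_{i\ge u}\gamma_id_i}{\gamma_v}\\&\le u-v-1+\frac{2\Gamma_u-(1-2\eta)\Gamma_{v+1}}{\gamma_v}\ \le\ u-v-1+2\eta.\end{aligned}$$
Thus a good interval and the bad interval after it contribute to $\sum d_t$ at most $4\eta$ per good step and $1$ per bad step.

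At most one such pair is cut off at $m$. For this pair, bound each bad step by $1$ and use (6). Since $\gamma_vH_v(\frac12)\ge\Gamma_v/2$, we have $-W_{v+1}/\gamma_v\le2\Gamma_v/\gamma_v\le4H_v(\frac12)=o(m)$. Altogether,
$$R_m\le4\eta m+|S(\delta/\eta)\cap[1,m]|+o(m).$$
So $\limsup_mR_m/m\le4\eta+\Lambda$. ∎

For geometric discounting and $\varepsilon_t=1/(t+1)$, the limiting average regret can therefore be arbitrarily close to $1/2$. This also shows that the failure does not depend on how $V^{\pi_T}_\mu$ is defined inside a block, because regret involves only rewards.

### 4.3 Rates for Finite Classes

We now use geometric discounting and study the *cumulative value gap* $L_m:=\sum_{t\le m}\mathbb E\Delta_t$. For $a\in[0,\infty]$ define
$$\kappa(a):=\min\Big\{1,\ \max\Big\{\tfrac12+a,\ \sup_{j\in\mathbb N,\,j\ge3}\Big(1-\tfrac1j-(j-2)a\Big)\Big\}\Big\}.$$

**Theorem 13** (Exact Exponent)**.** *Let discounting be geometric.*

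(i) *If $\varepsilon_t=t^{-a+o(1)}$ and $\mathcal M$ is finite, then $L_m\le m^{\kappa(a)+o(1)}$.*

(ii) *Take any schedule, define $a$ by (5), and let $\kappa'<\kappa(a)$. Then there is a problem with two environments and recoverable $\mu$ in which $\min\{L_m,R_m\}\ge m^{\kappa'}$ for infinitely many $m$.*

*Proof.* We have $\gamma\varepsilon_{t_k}<\lambda_k\le\varepsilon_{t_k}$. If $a<\infty$, then $|I_k|=O(\ln t_k)$ and $k\le t_k\le k^{1+o(1)}$.

(i) Since $L_m\le m$ and $\kappa(0)=1$, assume $a>0$. Define the one-step loss
$$\ell_t:=\Gamma_t\big(V^*_\mu(h_{<t})-V^*_\mu(h_{<t}a_t)\big)\in[0,\Gamma_t],$$
where $V^*_\mu(h_{<t}a_t)$ is the value of playing $a_t$ and then acting optimally. For every policy $\pi$ and every discount function, telescoping the Bellman equation gives
$$\Gamma_t\big(V^*_\mu-V^\pi_\mu\big)(h_{<t})=\mathbb E^\pi_\mu\Big[\sum_{i\ge t}\ell_i\,\Big|\,h_{<t}\Big].\tag7$$
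Apply (7) first to $\pi_T$ and then to each $\pi^*_\rho$. This yields
$$(1-\gamma)L_m\le\sum_{t\le m}\frac{\mathbb E\ell_t}{\Gamma_t}+O(1)\le\sum_\rho\sum_{k\le m}\frac{\mathbb E[w_k(\rho)G_k(\rho)]}{\lambda_k}+O(1).$$
For $\mathcal F_k$-measurable $Y\ge0$, a change of measure gives
$$\mathbb E[w_k(\rho)Y]=\frac{\mathbb E_\xi[w_k(\mu)w_k(\rho)Y]}{w(\mu)}\le\frac{\mathbb E_\xi[p_k(\rho)Y]}{w(\mu)}.\tag8$$

Insert (3) and sum over $K\le k<2K$. By (8), (4), and Hölder's inequality, the term with index $j$ contributes at most $K^{-(j-2)a+1-1/r+o(1)}$, for any $r\ge2$ with $r>j$. For $j=1$, taking $r=2$ gives the exponent $\frac12+a$. For $j\ge2$, letting $r\downarrow j$ gives $1-\frac1j-(j-2)a$. The terms with $j>J$ together contribute $O(K\varepsilon_K^{J-1})$, which is bounded for a large fixed $J$. Summing over dyadic $K\le m$ and the finitely many $\rho$ proves (i).

(ii) *The term $\frac12+a$.* If $a>\frac12$, then $\Lambda>0$. The construction in Theorem 12 makes $R_m$ linear along a subsequence, and by (2) the same holds for $L_m$.

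Now let $0<b<a\le\frac12$ and $\eta>0$. Choose a rapidly increasing sequence of large times $T$ with $\varepsilon_T\le T^{-b}$. In Example 4, mark the blocks that start in $[T,2T)$ and set
$$s_k:=t_{k+1}-1,\qquad u_k:=t_{k+1},\qquad g_k:=T^{b-1/2-\eta}.$$
Then $\theta_{s_k}\le T^{-b}/\gamma$, so $\sum b_k^2\le4\gamma^{-2}\sum_TT^{-2\eta}\le1/64$. Each $T$ contributes $\Omega(T/\ln T)$ marked blocks. Each of them adds at least $\omega g_k(1-\gamma)$ to both $L_{3T}$ and $R_{3T}$. Both are therefore at least $T^{1/2+b-\eta-o(1)}$. Let $b\to a$ and $\eta\to0$. For $a=0$ this term is dominated by the next one.

*The term $1-\frac1j-(j-2)a$.* Assume $a\le\frac12$, and fix $j\ge3$ and $c>1/j$. For $i\ge i_0$, *trial $i$* consists of the blocks $ij+1,\dots,ij+j$. It has $j$ *checkpoints*: the last step of its first block and the first step of each other block. Call the first and last checkpoints $x_i$ and $y_i$, and put
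$$g_i:=\frac{\gamma^{y_i-x_i}}{2j}=\frac{\gamma\,\lambda_{ij+2}\cdots\lambda_{ij+j-1}}{2j}\ge i^{-(j-2)a-o(1)}.$$

At a checkpoint, $\mu$ pays a Bernoulli reward with mean $\frac12$ for $\alpha$ and mean $\frac12-g_i$ for $\beta$. It pays $0$ elsewhere and always emits the observation $0$. It ignores past actions, so it is recoverable. The environment $\rho$ differs in two ways:

- If $\beta$ is played at all checkpoints of a trial, then the last checkpoint pays $1$. We call such a trial *completed*.
- At step $t$, independently of everything else, the observation is $0$ with probability $(t/(t+1))^c$ and $1$ otherwise.

In $\rho$, completing trial $i$ gains $\gamma^{y_i}/2$ and costs at most $(j-1)g_i\gamma^{x_i}<\gamma^{y_i}/2$. So $\pi^*_\rho$ plays $\beta$ at $x_i$. The policy $\pi^*_\mu$ plays $\alpha$ at every checkpoint. Completing a trial therefore requires $j$ consecutive draws of $\rho$.

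Take the uniform prior. Until a trial is completed, $w(\rho\mid h_{<t})=1/(1+t^c)$. Trial $i$ is thus the first completed trial with probability at most $i^{-cj}$. Choose $i_0$ so that these bounds sum to at most $\frac12$.

Then the agent plays $\beta$ at $x_i$ with probability at least $\frac12(1+t_{ij+1}^c)^{-1}=i^{-c-o(1)}$. Doing so costs $g_i$ in reward and $(1-\gamma)g_i$ in value. Summing over $i$ shows that $L_m$ and $R_m$ are at least $m^{1-c-(j-2)a-o(1)}$. Let $c\to1/j$. ∎

**Corollary 14** (The Best Exponent is $7/12$)**.** *Let discounting be geometric. The schedule $\varepsilon_t=(t+1)^{-1/12}$ gives $L_m\le m^{7/12+o(1)}$ in every finite class. No schedule guarantees a smaller exponent for $L_m$ or for $R_m$, even with two environments and recoverable $\mu$.*

*Proof.* For $a\ge\frac1{12}$ we have $\frac12+a\ge\frac7{12}$. For $a\le\frac1{12}$, the term with $j=3$ is $\frac23-a\ge\frac7{12}$. Finally, $\kappa(\frac1{12})=\frac7{12}$, because $1-\frac1j-\frac{j-2}{12}\le\frac7{12}$ is equivalent to $(j-3)(j-4)\ge0$. ∎

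## 5 Discussion

Letting $\varepsilon_t\to0$ looks like a safe way to give each sampled policy enough time, but it is the source of the failure. For a constant schedule, (1) gives $\inf_t\theta_t>0$ and $\Lambda=0$. Theorems 3 and 12 then restore both guarantees of [LLOH16]. Arguments that use only convergence in mean can use this version of the agent.

The repair has a price. Under geometric discounting a constant schedule has $\kappa(0)=1$, so no polynomial rate holds across all classes of two environments. Every schedule that does have such a rate fails to converge in mean in some class.

Our counterexamples use classes built for the given schedule. They rule out guarantees for all countable classes. They do not determine the behavior of $\pi_T$ in a particular large class, such as the computable environments or the reflective-oracle classes of [LTF16, WHLT25]. Our lower bounds also rely on the resampling times being fixed in advance. We have not determined what random or data-dependent resampling can achieve.

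## A List of Notation

| Symbol | Meaning |
|---|---|
| $t_k$, $I_k$, $k(t)$ | resampling time, block, index of the block containing $t$ |
| $\mathcal F_k$, $w_k$ | information and posterior at time $t_k$ |
| $\theta_t$, $\lambda_k$ | $\Gamma_t/\Gamma_{t_{k(t)}}$ and $\Gamma_{t_{k+1}}/\Gamma_{t_k}$ |
| $S(\delta)$, $\Lambda$ | stale steps, stale density |
| $N_\eta(m)$ | least number of blocks covering $\eta m$ of the first $m$ steps |
| $\Delta_t$, $\ell_t$ | value gap, one-step loss |
| $L_m$, $R_m$ | cumulative value gap, regret |
| $G_k(\rho)$ | value gap of $\pi^*_\rho$ in $\mu$ at time $t_k$ |
| $p_k(\rho)$ | $\min\{w_k(\mu),w_k(\rho)\}$ |

## B Omitted Proofs

Write $D(P,Q):=\sup_A|P(A)-Q(A)|$ for total variation distance. We use two standard facts about distributions on a finite set. The expectations of a $[0,1]$-valued function differ by at most $D(P,Q)$, and $\sum_x\sqrt{P(x)Q(x)}\le1-D(P,Q)^2/2$.

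For $0<z\le\frac12$, the weighted AM–GM inequality gives $P^zQ^{1-z}\le2z\sqrt{PQ}+(1-2z)Q$. Hence
$$\sum_xP(x)^zQ(x)^{1-z}\le1-z\,D(P,Q)^2.\tag9$$

### Proof of Lemma 5

Fix $\rho$ and drop it from the notation. Consider a history $h=h_{<t_k}$ with $\xi(h)>0$. Let $P_{\sigma,\nu}$ be the law of the interaction $x$ during $I_k$ when $\pi^*_\nu$ is run from $h$ in the environment $\sigma$. Define the following functions of $h$, with all maxima taken over $\{\mu,\rho\}$:
$$D_k:=\max_{\sigma,\nu}D(P_{\sigma,\nu},P_{\xi,\nu}),\qquad X_k:=\max_\nu\big|V^{\pi^*_\nu}_\mu(h)-V^{\pi^*_\nu}_\rho(h)\big|.$$
Since
$$V^*_\mu\le V^{\pi^*_\mu}_\rho+X_k\le V^{\pi^*_\rho}_\rho+X_k\le V^{\pi^*_\rho}_\mu+2X_k,$$
we have $G_k\le2X_k$.

For a nonnegative function $f$ of $hx$, define
$$(\mathcal Tf)(h):=\max_\nu\sum_xP_{\xi,\nu}(x)\,f(hx)\,\mathbf 1\{p_{k+1}(hx)\ge p_k(h)/2\}.$$
The operator $\mathcal T$ is monotone, subadditive, and positively homogeneous, and $\mathcal T1\le1$. Set $Y^1_k:=D_k$ and $Y^{j+1}_k:=\mathcal TY^j_{k+1}$.

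*Proof of (3).* The value $V^{\pi^*_\nu}_\sigma(h)$ is the $P_{\sigma,\nu}$-expectation of
$$\Gamma_{t_k}^{-1}\sum_{t\in I_k}\gamma_tr_t+\lambda_kV^{\pi^*_\nu}_\sigma(hx)\in[0,1].$$
Replacing $P_{\sigma,\nu}$ by $P_{\xi,\nu}$ for both $\sigma=\mu$ and $\sigma=\rho$ gives
$$X_k\le2D_k+\lambda_k\max_\nu\sum_xP_{\xi,\nu}(x)X_{k+1}(hx).$$

By Bayes' rule, $w_{k+1}(\sigma)=w_k(\sigma)P_{\sigma,\nu}(x)/P_{\xi,\nu}(x)$. So if $p_{k+1}<p_k/2$, then $x$ lies in $B_\sigma:=\{P_{\sigma,\nu}<P_{\xi,\nu}/2\}$ for some $\sigma\in\{\mu,\rho\}$. Moreover,
$$\tfrac12P_{\xi,\nu}(B_\sigma)\le P_{\xi,\nu}(B_\sigma)-P_{\sigma,\nu}(B_\sigma)\le D_k.$$
Thus the indicator in $\mathcal T$ removes probability at most $4D_k$, and
$$X_k\le6D_k+\lambda_k\mathcal TX_{k+1}.$$
Iterating this $J$ times leaves a remainder of at most $\varepsilon_1^J$. Letting $J\to\infty$ proves (3).

*Proof of (4).* Fix $z\in(0,\frac12]$. Under $\xi^{\pi_T}$, the law of $x$ given $h$ is $\sum_{\nu\in\mathcal M}w_k(\nu)P_{\xi,\nu}$. Bayes' rule and (9) give
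$$\mathbb E_\xi[w_{k+1}(\sigma)^z\mid h]\le w_k(\sigma)^z\Big(1-z\sum_{\nu\in\mathcal M}w_k(\nu)\,D(P_{\sigma,\nu},P_{\xi,\nu})^2\Big).$$
So the potential $w_k(\mu)^z+w_k(\rho)^z\in[0,2]$ drops by at least $z\,p_k^{1+z}D_k^2$ in conditional mean. This proves the case $j=1$ of
$$\sum_k\mathbb E_\xi\big[p_k^{j+z}(Y^j_k)^2\big]<\infty.\tag{10}$$

For $\nu\in\{\mu,\rho\}$, the law of $x$ dominates $p_kP_{\xi,\nu}$. By Jensen's inequality,
$$\begin{aligned}p_k^{j+1+z}(Y^{j+1}_k)^2&\le p_k^{j+z}\,\mathbb E_\xi\big[(Y^j_{k+1})^2\,\mathbf 1\{p_{k+1}\ge p_k/2\}\mid h\big]\\&\le2^{j+z}\,\mathbb E_\xi\big[p_{k+1}^{j+z}(Y^j_{k+1})^2\mid h\big].\end{aligned}$$
Induction gives (10) for all $j$. With $z:=\min\{\frac12,r-j\}$ we have $(p_kY^j_k)^r\le p_k^{j+z}(Y^j_k)^2$, and (4) follows. ∎

### Proof of Lemma 6

Suppose first that the true environment is drawn from $w$. By Lévy's upward theorem, $w_k(\nu)$ converges to the conditional probability $w_\infty(\nu)$ of $\nu$ given the infinite history. Almost surely these limits sum to $1$, and the limit at the true environment is positive. Conditioning on the true environment being $\mu$ shows that, $\mu^{\pi_T}$-almost surely, $w_k\to w_\infty$ and $\inf_kw_k(\mu)>0$.

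We have $w_k(\rho)\le p_k(\rho)/w_k(\mu)$ and $\xi^{\pi_T}\ge w(\mu)\mu^{\pi_T}$. So (4) implies that almost surely, for all $\rho$ and $j$,
$$\big(w_k(\rho)Y^1_k(\rho)\big)_k\in\ell^2\qquad\text{and}\qquad w_k(\rho)Y^j_k(\rho)\to0.$$
By (4), (8), and Jensen's inequality, the sequence $\big(\mathbb E[w_k(\rho)Y^1_k(\rho)]\big)_k$ is also in $\ell^2$.

Put $U_k(\rho):=12\sum_{j\ge2}\varepsilon_1^{j-2}Y^j_k(\rho)$. These variables are uniformly bounded, and $w_k(\rho)U_k(\rho)\to0$ almost surely. By (3),
$$G_k(\rho)\le12Y^1_k(\rho)+\lambda_kU_k(\rho).\tag{11}$$
Since $w_\infty$ is a probability distribution, it follows that $\bar G_k:=\sum_\rho w_k(\rho)G_k(\rho)\to0$ almost surely.

Let $t\in I_k$. Given $\mathcal F_k$ and the draw $\rho$, the expected sum of the losses $\ell_i$ over $[t,t_{k+1})$ is at most $\min\{\Gamma_t,\Gamma_{t_k}G_k(\rho)\}$. This follows from (7) for $\pi^*_\rho$, applied at $t$ and at $t_k$. Now (7) for $\pi_T$ gives
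$$\mathbb E[\Delta_t\mid\mathcal F_k]\le\sum_\rho w_k(\rho)\min\Big\{1,\frac{G_k(\rho)}{\theta_t}\Big\}+\frac{\lambda_k}{\theta_t}\zeta_k,\qquad\text{where }\zeta_k:=\mathbb E[\Delta_{t_{k+1}}\mid\mathcal F_k].\tag{12}$$

For $t=t_k$ this implies $\Delta_{t_k}\le\bar G_k+\varepsilon_1\zeta_k$. Iterating yields
$$\zeta_k\le(1-\varepsilon_1)^{-1}\,\mathbb E\big[\sup\nolimits_{i>k}\bar G_i\mid\mathcal F_k\big].$$
If uniformly bounded variables $f_k$ tend to $0$ almost surely, then so do $\mathbb E[f_k\mid\mathcal F_k]$ [BD62, Thm. 2]. Hence $\zeta_k\to0$ almost surely.

For a finite set $\mathcal M'\subseteq\mathcal M$, let $A_k:=12\sum_{\rho\in\mathcal M'}w_k(\rho)Y^1_k(\rho)$. Combining (11), (12), and $\lambda_k<\theta_t$, we get
$$\mathbb E[\Delta_t\mid\mathcal F_k]\le\frac{A_k}{\theta_t}+\Big(w_k(\mathcal M\setminus\mathcal M')+\sum_{\rho\in\mathcal M'}w_k(\rho)U_k(\rho)+\zeta_k\Big).$$
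The term in parentheses converges to $w_\infty(\mathcal M\setminus\mathcal M')$, almost surely and in mean. This holds simultaneously for the countably many finite sets $\mathcal M'$.

For (ii), choose $\mathcal M'$ with $w_\infty(\mathcal M\setminus\mathcal M')<\eta/2$ and set $\delta_k:=2A_k/\eta$. For (i), choose $\mathcal M'$ with $\mathbb E\,w_\infty(\mathcal M\setminus\mathcal M')<\eta/2$, take expectations, and set $\delta_k:=2\mathbb EA_k/\eta$. ∎

### Proof of the Necessity of (b) in Theorem 8

Suppose that, for some $\eta$, the series $\sum_nq^{N_\eta(2^n)}$ diverges for every $q\in(0,1)$.

*Choosing the blocks.* We first find finite groups of blocks $J_1,J_2,\dots$, each ending before the next begins, and integers $m_i\ge2^i$, with these properties:

1. No two chosen blocks are adjacent.
2. The group $J_i$ contains at least $\eta m_i/4$ of the first $m_i$ steps.
3. $|J_i|\le\log_2m_i$.
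4. $\sum_iq^{|J_i|}=\infty$ for every $q\in(0,1)$.

If $t_{k+1}>2t_k$ infinitely often, take a sparse sequence of such blocks as singleton groups, with $m_i=t_{k+1}-1$.

Otherwise, consider the large $n$ with $N_\eta(2^n)\le n$. The other $n$ contribute only a finite amount to each series. For each such $n$, start with $N_\eta(2^n)$ blocks that contain at least $\eta2^n$ of the first $2^n$ steps. Delete those that lie entirely before $\eta2^{n-1}$. Keep the even-numbered or the odd-numbered ones among the rest, whichever cover more. This gives a group satisfying properties 2 and 3 with $m_i=2^n$.

The blocks of this group and their successors lie in $[\eta2^{n-2},2^{n+2}]$. These ranges are disjoint when $n$ runs through one residue class modulo a sufficiently large constant. For each $q$, some residue class has a divergent series. The series are monotone in $q$ and there are finitely many classes, so one class works for all $q$. Its groups satisfy properties 1–4.

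For $I_k\in J_i$ put $n_k:=2\lceil\log_2m_i\rceil$. Then
$$\sum_k2^{-n_k}\le\sum_i\frac{\log_2m_i}{m_i^2}\le\sum_ii\,4^{-i}<\frac12.$$
Delete the chosen blocks with $|I_k|\le n_k$. This removes $O(\log^2m_i)$ steps from $J_i$ and preserves property 4.

Split the groups into consecutive finite *stages* $l=1,2,\dots$ such that, with $q_l:=2^{-l-2}$,
$$\prod_{i\text{ in stage }l}\big(1-q_l^{|J_i|}\big)\le2^{-l}.\tag{13}$$
Property 4 makes this possible.

*The class.* The actions are $\alpha$ and $\beta$. In a chosen block $I_k$, the first $n_k$ actions form a *guess* and pay $0$. In the rest of the block, $\mu$ pays a Bernoulli$(\frac12)$ reward for $\alpha$ and $0$ for $\beta$. The last reward of $I_k$ is repeated throughout $I_{k+1}$. All other steps pay $0$.

For each stage $l$ and each assignment $x$ of *passwords* $x_k\in\{\alpha,\beta\}^{n_k}$ to its blocks, add an environment $\nu_{l,x}$. It agrees with $\mu$, except that $\beta$ pays Bernoulli$(\frac34)$ after a correct guess in a block of stage $l$. Give $\mu$ prior weight $\frac12$, and spread weight $2^{-l-1}$ uniformly over the environments of stage $l$.

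*The posterior.* On every history possible under $\mu$, all likelihood ratios $\nu(h)/\mu(h)$ are at most $1$. The ratio equals $1$ if none of the passwords of $\nu$ has been guessed. The guess in block $k$ matches a fraction $2^{-n_k}$ of the assignments. So at least half of the environments of each stage always have ratio $1$. The posterior weight of stage $l$ is therefore always at least $q_l$.

Given the past, all blocks of a group $J_i$ in stage $l$ draw environments of stage $l$ with probability at least $q_l^{|J_i|}$. By (13) and the Borel–Cantelli lemma, this almost surely happens for some group in every sufficiently late stage.

*The value gap.* After such a draw in $I_k$, the agent enters the sampled password and then plays $\beta$. In any environment of the class, $\beta$ is optimal after the guess exactly when the guess matches that environment's password. So once one such $\beta$ appears in the history, $\pi_T$ plays $\beta$ to the end of the block with conditional probability $1$.

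The agent then earns $0$ until $t_{k+2}$, whereas playing $\alpha$ would earn $\frac12$ per step in expectation. Hence $\Delta_t\ge(1-\varepsilon_1)/2$ at all but the first $n_k+1$ steps of $I_k$. Almost surely, for infinitely many $i$,
$$\frac1{m_i}\sum_{t\le m_i}\Delta_t\ge\frac{1-\varepsilon_1}2\Big(\frac\eta4-O\Big(\frac{\log^2m_i}{m_i}\Big)\Big).$$
Thus $\pi_T$ is not weakly asymptotically optimal in this problem. ∎
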